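# Exactly Equivariant CNNs Are Steerable: A Converse for Deep Networks with Smooth Kernels and Analytic Nonlinearities

Claude

*Autonomous unpublished manuscript*

## Abstract

Steerable CNNs postulate that every hidden layer consists of finitely many scalar, vector and tensor fields. We show that this structure follows from equivariance of the input-output map. Consider a convolutional network on Euclidean space with finitely many channels, smooth compactly supported kernels and real-analytic pointwise nonlinearities. If it is exactly rotation equivariant, then it equals a steerable CNN of the same depth with finitely many irreducible fields. No genericity or identifiability is assumed. The steerable network may be wider and use other analytic nonlinearities. It has skip connections from the input, and its kernels are smooth but need not have compact support. If the original nonlinearities are elementwise and grow subquadratically, scalar hidden fields suffice, and a network between scalar fields must also commute with reflections. Gated nonlinearities escape this restriction.

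## 1 Introduction

A model of volumetric data should respond to a rotated input with a rotated output. This requirement concerns only the two ends of the model. The standard way of meeting it constrains everything in between: one assigns a transformation law to each hidden layer and makes each operation respect these laws.

Weiler, Geiger, Welling, Boomsma and Cohen [1] carried out this program for rigid motions of $\mathbb R^3$. They modeled hidden layers as fields, determined the equivariant convolution kernels between them, and introduced a gated nonlinearity. On this basis they proposed 3D Steerable CNNs as a universal class of architectures. Their theorem, however, concerns one linear layer whose transformation laws have already been chosen. It leaves open whether a deep network could become equivariant by cancellations between layers that follow no such law.

For a finite group one can always add the transformed copies of every channel. For $\mathrm{SO}(3)$ this generally requires infinitely many channels, because the rotated copies of a filter span an infinite-dimensional space. The question is therefore whether finitely many fields can reproduce every equivariant network with finitely many channels.

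We answer it for networks with smooth compactly supported kernels and real-analytic nonlinearities.

* **Equivariance forces steerability (Theorem 6).** An exactly equivariant network equals a steerable CNN of the same depth, whose hidden fields are obtained from the original channels by linear filtering. The new network may be wider, has its own analytic nonlinearities and input skip connections, and may have kernels of unbounded support.
* **Elementwise nonlinearities force scalar fields (Theorem 8).** With elementwise activations of subquadratic growth, such as tanh, softplus, GELU or SiLU, every hidden channel that contributes nonlinearly is a translate of a scalar field. If the input and output are scalar fields, rotation equivariance then implies reflection equivariance.

The proof first determines all identities that hold among the channels of such networks. They come only from shifts and the chain rule. This leaves countably many degrees of freedom once each feature is centered in space, and compactness of the rotation group reduces countable to finite.

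## 2 Related Work

Steerable CNNs originate in [2]. The characterization of their linear layers as convolutions has been developed for compact groups [3], for homogeneous spaces [4] and for distributional kernels [5]. All of these results take the group action on each layer as given.

Universality theorems [6, 7, 8] show that layerwise equivariant architectures approximate large classes of equivariant maps. The architecture grows with the accuracy, so they do not give an exact representation by finitely many fields.

The closest works ask when end-to-end equivariance implies layerwise equivariance. Agrawal and Ostrowski [9] classify shallow ReLU networks that are invariant under finite groups. Bökman and Kahl [10] give positive results and counterexamples for ReLU networks. Shahverdi et al. [11] prove the implication under a parameter identifiability hypothesis, of the kind studied by Fefferman [12]. Our networks have function-valued parameters and are not identifiable. Sec. 5.1 shows that their hidden channels need not carry any group action, so the network has to be rebuilt. The restrictions that elementwise activations place on a *prescribed* hidden representation are classified in [13]. Theorem 8 prescribes none.

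Several tools are classical. Functional equations of the type in Proposition 1 were studied by Buchstaber and Krichever [14], who found solutions built from theta functions. In our setting compact support excludes such solutions. We also use linear disjointness over the constants of a differential field [15], independence of high powers in the spirit of [16], and Ehrenpreis' theorem on fundamental solutions [17].

## 3 Convolutional networks and their features

We work on $\mathbb R^d$ with a closed subgroup $G\subseteq \mathrm O(d)$. The case of [1] is $d=3$, $G=\mathrm{SO}(3)$. Representations are real, continuous and finite-dimensional.

### 3.1 Networks, Fields and Steerability

A $\rho$-field transforms as $[\pi_\rho(r)f](x)=\rho(r)f(r^{-1}x)$. Inputs are continuous, compactly supported $\rho_0$-fields. Let $\mathcal D=C_c^\infty(\mathbb R^d,\mathbb R)$.

A **CNN of depth $L$** is a map $F$ of the form

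$$
v_1=\lambda_1*f,\qquad v_{n+1}=\lambda_{n+1}*f+\kappa_{n+1}*\sigma_n(v_1,\dots,v_n),\qquad F(f)=\sigma_L(v_1,\dots,v_L). \tag{1}
$$

Here $\lambda_n,\kappa_n$ are finite matrices with entries in $\mathcal D$. Each $\sigma_n$ is an everywhere defined real-analytic map between Euclidean spaces, applied at each position. The components of the $v_n$ are the **channels**.

Skip connections are optional. Biases and pointwise linear layers are absorbed into $\sigma_n$. The definition includes sigmoid gates and tensor product nonlinearities, but not ReLU. We call $F$ **equivariant** if $F\pi_{\rho_0}(r)=\pi_{\rho_{\rm out}}(r)F$ for all $r\in G$. Translation equivariance is automatic.

A **steerable CNN** has the form (1), with $\sigma_n$ depending only on $v_n$. It comes with representations $\rho_n,\rho_n'$, where $\rho_L'=\rho_{\rm out}$, such that

$$
\begin{aligned}
\lambda_n(rx)&=\rho_n(r)\lambda_n(x)\rho_0(r)^{-1},\\
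\kappa_n(rx)&=\rho_n(r)\kappa_n(x)\rho'_{n-1}(r)^{-1},\\
\sigma_n(\rho_n(r)y)&=\rho_n'(r)\sigma_n(y).
\end{aligned}\tag{2}
$$

As in [1], compact support is here required of the hidden feature maps rather than of the kernels. We require the kernels to be smooth. Since $G$ is compact, each layer splits into finitely many irreducible fields.

In a CNN, the zero input produces constant channels. We subtract these constants and adjust each $\sigma_n$ accordingly. Thus we may assume $\sigma_n(0)=0$ for $n<L$, and all channels have compact support.

### 3.2 Features and their Taylor terms

A **feature** is a map from inputs to $\mathcal D$ that commutes with translations. Features can be multiplied pointwise and convolved with compactly supported distributions. The group acts on them by

$$(ru)(f)(x)=u\big(\pi_{\rho_0}(r)^{-1}f\big)(r^{-1}x).$$

Set $S_0=0$ and define

$$
\begin{aligned}
W_n&=\operatorname{span}\{\,l*f_i,\ l*s:\ l\in\mathcal D,\ s\in S_{n-1}\},\\
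S_n&=\{\sigma(u_1,\dots,u_m):\ u_j\in W_n,\ \sigma\text{ analytic},\ \sigma(0)=0,\ d\sigma(0)=0\},
\end{aligned}
$$

where $f_i$ runs over the input components. These are increasing sequences of $G$-invariant vector spaces, with unions $W$ and $S$. Splitting each $\sigma_n$ into its linear part and a remainder shows that the channels of $v_n$ lie in $W_n$.

For these features, $r\mapsto(ru)(f)(x)$ is continuous. A basis of a finite-dimensional invariant subspace therefore transforms as a $\rho$-field for some representation $\rho$. Our task is to find such subspaces.

Let $H$ be the convolution ring of real distributions with finite support. Its elements are finite sums $\sum_a\tau_a q_a(\partial)$, where $\tau_a$ is the shift by $a$ and $q_a$ is a polynomial. Fourier transformation shows that $H$ is an integral domain and that features form a torsion-free $H$-module. The spaces $W_n$ and $S_n$ are submodules. We write $\mathbb K$ for the fraction field of $H$, and $\mathbb KM=\mathbb K\otimes_HM$.

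For $u\in W+S$, the function $t\mapsto u(tf)(x)$ is real-analytic on $\mathbb R$. Indeed, by induction it extends holomorphically near each real $t$, uniformly in $x$. So $u$ is determined by its Taylor terms at $t=0$. The term of degree $p$ has a unique symmetric, tensor-valued kernel $k_p$, which is smooth and compactly supported:

$$u^{(p)}(f)(x)=\int k_p(x-y_1,\dots,x-y_p)\,[f(y_1),\dots,f(y_p)]\,dy .$$

If $u\ne0$, take the first nonzero $k_p$ and project its support to the first factor $\mathbb R^d$. Let $\operatorname{cen}(u)$ be the center of the smallest ball containing this projection. Then

$$\operatorname{cen}(\tau_au)=\operatorname{cen}(u)+a,\qquad \operatorname{cen}(ru)=r\operatorname{cen}(u). \tag{3}$$

Define spaces of **trees** by $T_1=W_1$ and

$$T_p=\operatorname{span}\Big\{l*(w_1\cdots w_k):\ l\in\mathcal D,\ k\ge2,\ w_i\in T_{p_i},\ \textstyle\sum p_i=p\Big\}.$$

Taylor terms of elements of $W$ are trees. Those of elements of $S$ are sums of products of at least two trees.

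Polarize a product of trees of total degree $p$, and take the Fourier transform of its kernel. For each choice of input components, the result is a sum of terms

$$\prod_{B\in\mathcal L}\hat l_B(\xi_B),\qquad \xi_B=\sum_{i\in B}\xi_i,\quad l_B\in\mathcal D. \tag{4}$$

Here $\mathcal L$ lists, for each convolution, the set $B\subseteq\{1,\dots,p\}$ of arguments that pass through it. No set occurs twice. The maximal members of $\mathcal L$ form the partition of the arguments among the factors.

## 4 Equivariant Networks Are Steerable

Sec. 4.1 determines the relations among features. Secs. 4.2 and 4.3 use them to produce finite-dimensional invariant spaces. Sec. 4.4 assembles the steerable network, and Sec. 4.5 treats elementwise nonlinearities.

### 4.1 The Relations among Features

The analytic input is the following statement, which is proved in the Supplementary Material. For $p\ge2$ and nonempty $B\subseteq\{1,\dots,p\}$, let $\mathcal E_B$ be the field of meromorphic functions on $(\mathbb C^d)^p$ generated by all $\hat a(\xi_C)$. Here $a$ ranges over compactly supported complex distributions and $C$ over the nonempty subsets other than $B$.

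**Proposition 1.** *If compactly supported real distributions $l_1,\dots,l_m$ are linearly independent over $H$, then $\hat l_1(\xi_B),\dots,\hat l_m(\xi_B)$ are linearly independent over $\mathcal E_B$.*

**Lemma 2.**

*(a) If $u_1,\dots,u_m\in W$ are linearly independent over $\mathbb R$, $\sigma$ is analytic and $\sigma(u_1,\dots,u_m)=0$, then $\sigma=0$.*

*(b) The map $\mathbb K\mathcal D\otimes_{\mathbb K}\mathbb KS\to\mathbb KW$ given by $l\otimes s\mapsto l*s$ is injective.*

*Proof.* (b) After clearing denominators, an element of the kernel gives $\sum l_j*s_j=0$, with $s_j\in S$ and the $l_j\in\mathcal D$ independent over $H$. The Fourier transform of the degree $p$ kernel of $s_j$ has entries in $\mathcal E_{\{1,\dots,p\}}$. By Proposition 1 it vanishes for every $p\ge2$. Hence $s_j=0$.

(a) We first claim that

$$\mathcal E_B\cap\operatorname{span}_{\mathcal E_B}\{\hat l(\xi_B):l\in\mathcal D\}=0. \tag{5}$$

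The form $\xi_B$ is an integer combination of the other $\xi_C$, so $\hat h(\xi_B)\in\mathcal E_B$ for $h\in H$. An element of the span can therefore be written using kernels $l_j$ that are independent over $H$. Since $H\cap\mathcal D=0$, they stay independent when the Dirac mass is added. Proposition 1 now gives (5).

Next, consider a polynomial relation among linearly independent homogeneous trees. We may assume it has a single total degree $p$ in the input, and $p\ge2$. Polarize it and expand it into terms (4). Applying (5) to each $B$ in turn shows that the terms with a given family $\mathcal L$ sum to zero. So do the terms with a given partition $B_1,\dots,B_k$.

This last sum is represented by a tensor in $T_{|B_1|}\otimes\dots\otimes T_{|B_k|}$. It is the symmetrization of those monomials of the relation whose factors have these degrees. The factors act on disjoint arguments, so the tensor is zero, and so are the coefficients of these monomials. Thus linearly independent homogeneous trees are algebraically independent.

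Finally, change basis so that the lowest Taylor terms $w_j\in T_{p_j}$ of the $u_j$ are linearly independent. Give the $j$-th variable weight $p_j$. If $\sigma\neq0$, let $\sigma_*$ be the part of lowest weight in its Taylor series. Then $\sigma(u)$ has the nonzero Taylor term $\sigma_*(w)$. ∎

Every $v\in\mathbb KW_n$ is the sum of its degree one term and a remainder. By (b), the remainder is a unique tensor in $\mathbb K\mathcal D\otimes\mathbb KS_{n-1}$. Let $N(v)$ be the smallest $\mathbb K$-subspace $N\subseteq\mathbb KS_{n-1}$ such that this tensor lies in $\mathbb K\mathcal D\otimes N$. It has finite dimension over $\mathbb K$, and uniqueness gives $N(rv)=rN(v)$.

### 4.2 Splitting a Feature into Shifted Parts

For a real vector space $U$, let $\mathcal O(U)$ consist of the functions $\sigma(u_1,\dots,u_m)$ on the algebraic dual $U^*$, with $u_j\in U$ and $\sigma$ analytic. Let $\mathcal O_2(U)$ be the subspace with $\sigma(0)=0$ and $d\sigma(0)=0$.

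The **essential space** $E(s)\subseteq U$ is the annihilator of $\{\varphi\in U^*:\partial_\varphi s=0\}$. It is finite-dimensional, and it is the smallest subspace whose elements suffice as the variables of $s$.

If $U$ is an $H$-module, then so are $\mathcal O(U)$ and $\mathcal O_2(U)$, by the rules

$$\tau_a\,\sigma(u)=\sigma(\tau_au),\qquad \partial_i\,\sigma(u)=\sum_j(\partial_j\sigma)(u)\,\partial_iu_j .$$

A linear map $\Pi:U\to U$ acts by $\sigma(u)\mapsto\sigma(\Pi u)$. This action commutes with every shift and derivative with which $\Pi$ commutes.

Lemma 2(a) identifies $S_n$ with $\mathcal O_2(W_n)$, compatibly with $H$ and $G$. In particular $E(rs)=rE(s)$. An element $s\in\mathcal O_2(\mathbb KW_n)$ belongs to $S_n$ exactly when $E(s)\subseteq W_n$.

In the next two lemmas, $U$ is a $\mathbb K$-vector space, $s_1,\dots,s_m\in\mathcal O_2(U)$ are independent over $H$, and

$$M=\Big\{s\in\mathcal O_2(U):\ gs\in\textstyle\sum_jHs_j\text{ for some }0\ne g\in H\Big\}.$$

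**Lemma 3.** *The module $\mathcal O_2(U)$ is torsion-free, and there is a single $0\ne h\in H$ with $hM\subseteq\sum_jHs_j$.*

*Proof.* Taylor expansion embeds $\mathcal O_2(U)$ in $\prod_{k\ge2}U^{\otimes k}$, with tensor products over $\mathbb R$. A $\mathbb K$-basis of $U$ then gives each element coordinates in the rings $\mathbb K^{\otimes k}$. Such a ring is the localization of the domain $H^{\otimes k}$ at the nonzero pure tensors $q_1\otimes\dots\otimes q_k$. An element $g\in H$ acts by multiplication with the element $\Delta g$ whose Fourier transform is $\hat g(\xi_1+\dots+\xi_k)$. This proves torsion-freeness.

For any $j$, replacing $\xi_j$ by $\xi_1+\dots+\xi_k$ is an automorphism of $H^{\otimes k}$. It carries the $j$-th factor onto $\Delta H$ and fixes the other factors. In particular, $H^{\otimes k}$ is free over $\Delta H$.

It also follows that a nonzero $\Delta g$ is coprime to every nonzero pure tensor. To see this, restrict to a finitely generated group of shifts containing the data. The ring is then a Laurent polynomial ring over a polynomial ring, so it has unique factorization. An irreducible divisor of a pure tensor lies, up to a unit, in one factor $i$. Since $k\ge2$, we can use the automorphism for some $j\ne i$. In the new variables the divisor and $\Delta g$ involve disjoint sets of variables, so the first does not divide the second.

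Fix a coordinate, and let the pure tensor $Q$ be a common denominator for that coordinate of $s_1,\dots,s_m$. Let $x$ be the same coordinate of any $s\in M$. Then $Qx$ is brought into $H^{\otimes k}$ both by some $\Delta g$ and by some pure tensor. By coprimality, $Qx\in H^{\otimes k}$.

By freeness, the $H$-linear maps $M\to H$ therefore separate points. Choose $m$ of them, $\theta_1,\dots,\theta_m$, with $h=\det(\theta_i(s_j))\neq0$. Cramer's rule gives $hM\subseteq\sum Hs_j$. ∎

**Lemma 4.** *There is a subspace $Y\subseteq M$ of at most countable dimension over $\mathbb R$ such that every $s\in M$ is a finite sum*

$$s=\sum_a\tau_ay_a,\qquad y_a\in Y,\qquad E(s)=\bigoplus_aE(\tau_ay_a).$$

*Proof.* Fix a $\mathbb K$-basis $(e_\alpha)$ of $U$. Only finitely many shifts occur in $h$ and in the coordinates of bases of the $E(s_j)$. Let $\Gamma_0\subseteq\mathbb R^d$ be their rational span, and let $\Gamma_1$ be a complementary rational subspace. Let $H_0\subseteq H$ consist of the distributions supported in $\Gamma_0$, with fraction field $\mathbb K_0$. Put

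$$U_0=\bigoplus_\alpha\mathbb K_0e_\alpha,\qquad Y=\Big\{y\in\mathcal O_2(U):\ hy\in\textstyle\sum_jH_0s_j\Big\}.$$

Multiplication by $h$ is injective and $H_0$ has countable dimension. So $Y$ has at most countable dimension.

For $s\in M$, Lemma 3 gives a finite sum $hs=\sum_{a\in\Gamma_1}\tau_az_a$ with $z_a\in\sum H_0s_j$. Note that $E(z_a)\subseteq U_0$. The shifts $\tau_a$, $a\in\Gamma_1$, are independent over $\mathbb K_0$, so the sum of the spaces $\tau_aU_0$ is direct. Choose $\mathbb K_0$-linear projections $\Pi_a:U\to\tau_aU_0$ that vanish on the other summands.

These projections commute with $h$, which gives $h\Pi_as=\tau_az_a$. Hence $y_a=\tau_{-a}\Pi_as$ lies in $Y$, and $s=\sum\tau_ay_a$ by torsion-freeness.

For $\varphi\in U^*$, the functions $\partial_\varphi(\tau_ay_a)$ depend on independent sets of variables and vanish at the origin. Their sum is zero only if each is zero. This proves the statement about $E(s)$. ∎

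### 4.3 Solving for the Hidden Fields

**Lemma 5.** *Let $N\subseteq\mathbb KS_n$ be a $G$-invariant subspace of finite dimension over $\mathbb K$. Then $N$ is spanned over $\mathbb K$ by a $G$-invariant subspace of $S_n$ of finite dimension over $\mathbb R$.*

*Proof.* Put $N^\circ=N\cap S_n$. Choose a basis $s_1,\dots,s_m$ of $N$ in $N^\circ$, and apply Lemma 4 with $U=\mathbb KW_n$. Then $M\cap S_n=N^\circ$. If $s\in N^\circ$, the summands $\tau_ay_a$ have essential spaces inside $E(s)\subseteq W_n$. They therefore lie in $N^\circ$, and $y_a\in Y^\circ:=Y\cap S_n$.

Call $0\ne s\in N^\circ$ *indecomposable* if it is not a sum of two or more nonzero elements of $N^\circ$ whose essential spaces have direct sum $E(s)$. By induction on $\dim E(s)$, the indecomposable elements span $N^\circ$. Shifts and elements of $G$ preserve indecomposability. By Lemma 4, every indecomposable element is a single shift of an element of $Y^\circ$.

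We claim that $\operatorname{cen}$ takes only countably many values on $Y^\circ\setminus\{0\}$. It suffices to treat a finite-dimensional subspace $Y'$. For each degree $p$ and each rational ball $O\subset(\mathbb R^d)^p$, let $Y'_{p,O}$ consist of the elements whose kernel $k_p$ vanishes on $O$. The center of $y$ is determined by which of these subspaces contain $y$, and this is determined by the intersection of those that do. In finite dimension that intersection is a finite one. There are only countably many finite intersections, which proves the claim.

Now let $s$ be indecomposable, shifted so that $\operatorname{cen}(s)=0$. For each $r\in G$ we have $rs=\tau_ay$ with $y\in Y^\circ$. By (3), $a=-\operatorname{cen}(y)$, so $a$ belongs to a fixed countable set. The orbit of $s$ thus lies in a countable union of finite-dimensional spaces $Z_j$ of features.

The sets $\{r:rs\in Z_j\}$ are closed, because $r\mapsto rs$ is continuous for pointwise convergence. By Baire's theorem one of them has interior, and finitely many of its translates cover $G$. Hence the orbit of $s$ spans a finite-dimensional real space. Finitely many such $s$ span $N$ over $\mathbb K$, and we take the sum of their orbit spans. ∎

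### 4.4 Assembling the Network

**Theorem 6.** *Let $F$ be a CNN of depth $L$ as in (1), with smooth compactly supported kernels and real-analytic nonlinearities. If $F$ is equivariant, then it equals a steerable CNN of depth $L$ in the sense of Sec. 3.1.*

*Moreover, every channel $v$ in layer $n$ of the steerable network satisfies an identity*

$$h*v=\sum_jh_j*u_j,\qquad h,h_j\in H,\quad h\neq0,$$

*where the $u_j$ are the channels in layers $1,\dots,n$ of the original network, with their constant backgrounds removed.*

*Proof.* We work from the output towards the input. The components $F_i$ lie in $\mathcal O(W_L)$ and span an invariant space. So $V_L=\sum_iE(F_i)\subseteq W_L$ is finite-dimensional and invariant, and $F$ is an analytic function of a basis of $V_L$.

Suppose a finite-dimensional invariant space $V_n\subseteq W_n$ has been chosen, with $n\geq2$. The space $N=\sum_{v\in V_n}N(v)$ is invariant and finite-dimensional over $\mathbb K$. Lemma 5 gives a finite-dimensional invariant space $V'_{n-1}\subseteq S_{n-1}$ that spans $N$. Put

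$$V_{n-1}=\sum_{s\in V'_{n-1}}E(s)\subseteq W_{n-1}.$$

This is again finite-dimensional and invariant. The recursion ends with $V_1\subseteq W_1$, whose elements are convolutions of the input.

Choose bases $\mathbf v_n$ of $V_n$ and $\mathbf s_n$ of $V'_n$, and put $\mathbf s_L=F$. They transform as fields, with representations that we call $\rho_n$ and $\rho_n'$. By construction $\mathbf s_n=\tilde\sigma_n(\mathbf v_n)$ for an analytic map $\tilde\sigma_n$.

Let $\lambda*f$ be the degree one term of $\mathbf v_n$. Clearing denominators in the definition of $N$ gives

$$h*(\mathbf v_n-\lambda*f)=\mu*\mathbf s_{n-1},$$

with $0\neq h\in H$ and a matrix $\mu$ over $\mathcal D$. Ehrenpreis' theorem [17] states that every nonzero finitely supported distribution $h$ admits a distribution $e$ with $e*h=\delta$. The kernel $\kappa=e*\mu$ is smooth. All factors other than $e$ have compact support, so convolution is associative here and

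$$\mathbf v_n=\lambda*f+\kappa*\mathbf s_{n-1}. \tag{6}$$

It remains to impose (2). Apply (6) to a rotated input and undo the rotation. Since $\mathbf v_n$ and $\mathbf s_{n-1}$ are fields, (6) also holds with the kernels

$$\rho_n(r)^{-1}\lambda(rx)\rho_0(r),\qquad \rho_n(r)^{-1}\kappa(rx)\rho'_{n-1}(r).$$

It therefore holds with their Haar averages over $r$, which satisfy (2). In the same way we replace $\tilde\sigma_n(y)$ by

$$\int_G\rho_n'(r)^{-1}\tilde\sigma_n(\rho_n(r)y)\,dr,$$

which is analytic and equivariant. This gives the steerable network. Its hidden feature maps lie in $W$ or $S$, so they have compact support.

For the last assertion, let $U_n$ be the $\mathbb K$-span of the original channels in layers $1,\dots,n$. Clearly $V_L\subseteq U_L$. Suppose $V_n\subseteq U_n$. Then $N$ lies in the $\mathbb K$-span of the nonlinear parts of the original activations in layers below $n$. A $\mathbb K$-linear projection onto $U_{n-1}$ fixes those parts. By torsion-freeness it fixes every element of $V'_{n-1}$. Hence $V_{n-1}\subseteq U_{n-1}$, and the assertion follows by induction. ∎

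If the inputs are supported in a fixed ball and the output is needed only on a fixed ball, the kernels can be given compact support. Multiply them by radial cutoffs, choosing the radii from the last layer to the first, each large enough for the layers that follow.

### 4.5 Elementwise Nonlinearities

Call the network (1) **elementwise** if every component of every $\sigma_n$ is a sum of analytic functions of single channels, each of which is $o(t^2)$ as $|t|\to\infty$.

Let $\Psi$ be the space of analytic $\psi:\mathbb R\to\mathbb R$ with $\psi(0)=\psi'(0)=0$ and $\psi(t)=o(t^2)$ as $|t|\to\infty$. It contains no nonzero polynomial. Call nonzero $u,u'\in W$ *equivalent* if $u'=\alpha\tau_au$ for some $\alpha\in\mathbb R$ and $a\in\mathbb R^d$.

**Lemma 7.** *Let $u_1,\dots,u_m\in W$ be nonzero and pairwise inequivalent, and let $\psi_1,\dots,\psi_q\in\Psi$ be linearly independent. If $\sum_{j,k}l_{jk}*\psi_k(u_j)=0$ for compactly supported distributions $l_{jk}$, then all $l_{jk}$ vanish.*

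*Proof.* Convolve with a nonzero element of $\mathcal D$ and use Lemma 2(b). It then suffices to show that the $\psi_k(u_j)$ are independent over $H$.

Suppose $\sum h_{jk}\psi_k(u_j)=0$ in $\mathcal O_2(W)$. Its Taylor term of degree $p$ gives

$$\sum_jh_j^{(p)}(u_j^p)=0,\qquad h_j^{(p)}=\sum_k\psi_k^{(p)}(0)\,h_{jk}.$$

Separate the shifts to write this as $\sum_{i=1}^Iq_i(\partial)(w_i^p)=0$. The $w_i$ are shifts of the $u_j$ and are pairwise non-proportional. The number $I$ and a bound $D$ on the degrees of the $q_i$ do not depend on $p$. For $p\ge D$, the $i$-th summand is $w_i^{p-D}$ times a polynomial of degree $D$ on $W^*$.

For $i\ne1$ choose $\varphi_i\in W^*$ with $\varphi_i(w_i)=0$ and $\varphi_i(w_1)=1$. The operator $\prod_{i\ne1}\partial_{\varphi_i}^{D+1}$ kills all summands except the first. Each derivative lowers a positive order of divisibility by $w_1$ by exactly one. So for large $p$ the operator cannot kill a nonzero first summand. The first summand is therefore zero, and likewise the others.

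By torsion-freeness, $h_j^{(p)}=0$ for all large $p$. For every real linear functional $\theta$ on $H$, the function $\sum_k\theta(h_{jk})\psi_k$ is thus a polynomial in $\Psi$, hence zero. It follows that $h_{jk}=0$. ∎

**Theorem 8.** *Let $G=\mathrm{SO}(d)$ with $d\ge2$, and let $F$ be an equivariant elementwise CNN. There are translates $u_1,\dots,u_m$ of distinct channels of $F$, each transforming as a scalar field, such that*

$$u_i=\lambda_i*f+\sum_{j<i}\sum_kl_{ijk}*\psi_k(u_j),\qquad F(f)=F(0)+\lambda*f+\sum_{j,k}l_{jk}*\psi_k(u_j).$$

*Here $\psi_k\in\Psi$, and the kernels are compactly supported steerable distributions. In particular the $l_{ijk}$ are radial. If the input and output consist of scalar fields, then $F$ is $\mathrm O(d)$-equivariant.*

*Proof.* Split off the affine part of each activation and substitute recursively. Every channel, and every component of $F-F(0)$, becomes a convolution of $f$ plus finitely many terms $l*\psi(u)$. Here $\psi\in\Psi$ and $u$ is a nonzero channel computed earlier.

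Any two expansions of this form can be rewritten with common class representatives and a common linearly independent family in $\Psi$. By Lemma 7 they then coincide. So the finite set of equivalence classes that contribute to a feature is well defined, and it transforms with the feature under $G$.

The components of $F-F(0)$ span an invariant space. Hence $G$ permutes the finitely many classes that contribute to them. Every element of $\mathrm{SO}(d)$ has roots of all orders, so this permutation action is trivial.

In a contributing class, choose a channel from the earliest possible layer and translate it to a feature $u$ with center zero. Then $ru=\alpha(r)\tau_{a(r)}u$, and (3) gives $a(r)=0$. The continuous real character $\alpha$ is trivial, so $u$ is a scalar field. Repeat the argument with $u$ in place of $F-F(0)$. Its expansion involves only earlier layers, so the process terminates.

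Order the resulting features by layer, and average the kernels as in Theorem 6. If the input and output are scalar, all kernels are radial, and so every operation commutes with reflections. ∎

## 5 Examples

We take $d=3$ and $G=\mathrm{SO}(3)$.

### 5.1 Equivariance without a hidden group action

Let $\phi,l\in\mathcal D$ be nonzero and radial, and put $u=\phi*f$ for a scalar input. Take the four hidden channels $u,\ \partial_1^2u,\ \partial_2u,\ \partial_3u$ and the output

$$F=\tfrac12(\partial_1^2l)*u^2+l*\big((\partial_2u)^2+(\partial_3u)^2-u\,\partial_1^2u\big).$$

The only nonzero invariant subspace in the span of these channels is the line through $u$. So no representation acts on the hidden layer. Nevertheless the product rule gives $F=l*|\nabla u|^2$, which is a steerable network with one hidden vector field. The filtering of channels in Theorem 6 therefore cannot be replaced by a change of basis.

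### 5.2 Chirality

By Theorem 8, an exactly equivariant elementwise CNN between scalar fields maps mirror images to mirror images. After global pooling, it assigns the same value to a chiral Tetris block, or a protein, and to its reflection.

The gates of [1] avoid this. Let $u_i=\phi_i*f$ for $i=1,2,3$, where the $\phi_i$ are nonzero radial kernels with disjoint supports. Let $b$ be a radial mollifier and $\varsigma$ the sigmoid, and put

$$w=\operatorname{curl}\big(b*(\varsigma(u_1)\nabla u_2)\big),\qquad F=\operatorname{div}\big(b*(\varsigma(u_3)\,w)\big).$$

This gated network is rotation equivariant and acquires a minus sign under reflections. As $b\to\delta$, it converges to

$$\varsigma'(u_1)\,\varsigma'(u_3)\det(\nabla u_1,\nabla u_2,\nabla u_3).$$

The nine kernels $\partial_j\phi_i$ are linearly independent, so the three gradients at a point can be prescribed by choosing $f$. Thus $F\ne0$ for narrow $b$. By Theorem 8, no elementwise CNN of any width or depth computes $F$.

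## 6 Conclusion

For convolutional networks with smooth compactly supported kernels and analytic nonlinearities, the field structure of a steerable CNN can be recovered from equivariance of the output. Finitely many channels give finitely many fields at the same depth. With elementwise activations of subquadratic growth, scalar fields suffice, which explains what is gained by gating.

The results concern exact equivariance of field-valued outputs on the continuous domain. They do not cover ReLU, approximate equivariance on voxel grids, or networks that become invariant only after pooling. We also leave open whether the width in Theorem 6 can be bounded in terms of the original width, and whether its kernels can always be chosen with compact support.

## References

[1] M. Weiler, M. Geiger, M. Welling, W. Boomsma, T. Cohen. 3D Steerable CNNs: Learning rotationally equivariant features in volumetric data. NeurIPS, 2018.

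[2] T. Cohen, M. Welling. Steerable CNNs. ICLR, 2017.

[3] R. Kondor, S. Trivedi. On the generalization of equivariance and convolution in neural networks to the action of compact groups. ICML, 2018.

[4] T. Cohen, M. Geiger, M. Weiler. A general theory of equivariant CNNs on homogeneous spaces. NeurIPS, 2019.

[5] E. Jenner, M. Weiler. Steerable partial differential operators for equivariant neural networks. ICLR, 2022.

[6] D. Yarotsky. Universal approximations of invariant maps by neural networks. arXiv:1804.10306.

[7] N. Dym, H. Maron. On the universality of rotation equivariant point cloud networks. ICLR, 2021.

[8] M. Pacini, M. Petrache, B. Lepri, S. Trivedi, R. Walters. On universality of deep equivariant networks. arXiv:2510.15814.

[9] D. Agrawal, J. Ostrowski. A classification of $G$-invariant shallow neural networks. NeurIPS, 2022.

[10] G. Bökman, F. Kahl. Investigating how ReLU-networks encode symmetries. NeurIPS, 2023.

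[11] V. Shahverdi, G. L. Marchetti, G. Bökman, K. Kohn. Identifiable equivariant networks are layerwise equivariant. Preprint, 2026.

[12] C. Fefferman. Reconstructing a neural net from its output. Rev. Mat. Iberoamericana 10, 1994.

[13] M. Pacini, X. Dong, B. Lepri, G. Santin. A characterization theorem for equivariant networks with point-wise activations. ICLR, 2024.

[14] V. Buchstaber, I. Krichever. Vector addition theorems and Baker–Akhiezer functions. Theoret. Math. Phys. 94, 1993.

[15] E. Kolchin. *Differential Algebra and Algebraic Groups*. Academic Press, 1973.

[16] D. J. Newman, M. Slater. Waring's problem for the ring of polynomials. J. Number Theory 11, 1979.

[17] L. Ehrenpreis. Solution of some problems of division II. Amer. J. Math. 77, 1955.

[18] L. Hörmander. *The Analysis of Linear Partial Differential Operators II*. Springer, 1983.

[19] L. Hörmander. *Notions of Convexity*. Birkhäuser, 1994.

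[20] E. Bierstone, P. Milman. Semianalytic and subanalytic sets. Publ. Math. IHÉS 67, 1988.

---

# Supplementary material

We prove Proposition 1, starting in one variable. Let $\mathcal P$ be the ring of Fourier transforms of compactly supported complex distributions on $\mathbb R$. It is closed under differentiation, complex translations and real dilations. Let $\mathcal X\subset\mathcal P$ be the ring of exponential polynomials $\sum_ap_a(\zeta)e^{ia\zeta}$ with **real** frequencies $a$.

We use the following standard fact [15].

**(Constants.)** Let $\ell$ be a surjective linear map between complex vector spaces. Let $\mathcal E$ be a field of meromorphic functions on its domain that contains $\mathbb C$ and is closed under differentiation. Then $\mathcal E$ and the field of meromorphic functions of $\ell$ are linearly disjoint over their intersection.

To see this, take a shortest relation with coefficients in $\mathcal E$ among functions of $\ell$, and normalize one coefficient to $1$. Differentiating along $\ker\ell$ gives a shorter relation, which must be trivial. So all coefficients are functions of $\ell$.

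## A Relations in holomorphic families

**Lemma 9.** *Let $g_1,\dots,g_m$ be entire functions of $(\eta,\zeta)\in\mathbb C^n\times\mathbb C$. Suppose the functions $g_j(\eta,\cdot)$ are linearly dependent over $\mathcal X$ for a set of $\eta$ of positive measure. Then there is a finite-dimensional space $X\subset\mathcal X$ such that, for every $\eta$, they satisfy a nontrivial relation with coefficients in $X$.*

*Proof.* Fix the number of distinct frequencies and a bound on the degrees. The tuples consisting of $\eta$, the frequencies and the coefficients of a nontrivial relation form a real-analytic subset of an open set. Such a set is a countable union of analytic submanifolds [20]. In particular, the set of $\eta$ admitting a relation is measurable. By passing to a subfamily, we may assume that every proper subfamily is independent for almost all $\eta$.

By Sard's theorem, one of these submanifolds projects submersively to $\eta$-space at some point. On a ball $O$ we therefore have a relation $\sum q_jg_j=0$ whose frequencies and coefficients are real-analytic in $\eta$.

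Let $b_1,\dots,b_t$ be a basis of the additive group generated by the frequency functions, and put $z_k=e^{ib_k(\eta)\zeta}$. For almost all $\eta$ the numbers $b_k(\eta)$ are rationally independent, so $\zeta,z_1,\dots,z_t$ are algebraically independent. We may thus regard the $q_j$ as elements of the unique factorization domain

$$A=\Bbbk[\zeta,z_1^{\pm1},\dots,z_t^{\pm1}],$$

where $\Bbbk$ is the fraction field of the complex-valued real-analytic functions on $O$. Divide the $q_j$ by their greatest common divisor.

Let $\bar\partial=\partial/\partial\bar\eta_\nu$. It acts on $A$ as a derivation, with $\bar\partial z_k=i\zeta(\bar\partial b_k)z_k$. Since the $g_j$ are holomorphic, $(\bar\partial q_j)$ is another relation. By minimality it is proportional to $(q_j)$. The $q_j$ have no common factor, so $\bar\partial q_j=\mu q_j$ with $\mu\in A$.

The derivation creates no new monomials in $z$. Comparing Newton polytopes gives $\mu\in\Bbbk[\zeta]$. Every nonzero term $p\,e^{ia(\eta)\zeta}$ of every $q_j$ therefore satisfies

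$$\bar\partial p+i\zeta(\bar\partial a)\,p=\mu p.$$

Since $\deg_\zeta\bar\partial p\le\deg_\zeta p$, the coefficient of $\zeta$ in $\mu$ is $i\bar\partial a$. This holds for every term and every $\nu$. Differences of frequencies are thus holomorphic and real, hence constant.

Dividing by one exponential gives a nontrivial relation with coefficients in a fixed finite-dimensional space $X$, for almost all $\eta\in O$. The existence of such a relation means that the Wronskian in $\zeta$ of the products $wg_j$ vanishes, where $w$ runs through a basis of $X$. This Wronskian is entire in $(\eta,\zeta)$, so it vanishes for every $\eta$. ∎

## B An addition theorem

**Lemma 10.** *Let $c$ be meromorphic on $\mathbb C$, and let $V\subset\mathcal P$ be finite-dimensional. Suppose that for every $\eta\in\mathbb C$ there are $P,Q\in V$, not both zero, with $c(\zeta+\eta)Q(\zeta)=P(\zeta)$. Then $c\in\operatorname{Frac}\mathcal X$.*

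*Proof.* We use two facts about subharmonic functions. First, for $0\ne g\in\mathcal P$ there is a real number $\gamma_g$ such that

$$t^{-1}\log|g(tz)|\longrightarrow\gamma_g\operatorname{Im}z\qquad(t\to\infty)$$

in $L^1_{\rm loc}$ of the upper half-plane [18, §16.1]. Second, $L^1_{\rm loc}$ convergence of subharmonic functions implies $L^1_{\rm loc}$ convergence of their gradients [19, §3.2].

Together they show that the mean of $|g'/g+i\gamma_g|$ over the disc $|\zeta-it|<t/2$ tends to zero. This disc contains $O(t)$ zeros of $g$, by Jensen's formula. For fixed $R$, it contains on the order of $t^2$ disjoint discs of radius $R$.

Given finitely many $g$, we can therefore choose one of these smaller discs on which none of them vanishes and all the integrals of $|g'/g+i\gamma_g|$ are arbitrarily small. Letting $R\to\infty$ and using the mean value inequality gives centers $\eta_n$ with

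$$(g'/g)(\eta_n+\zeta)\longrightarrow-i\gamma_g \tag{7}$$

locally uniformly on $\mathbb C$, for each of the given $g$.

Choose a basis of $V$, of size $m$. Let $g_k\in\mathcal P$ be the Wronskian of its first $k$ elements, with $g_0=1$. By the Frobenius factorization, $V$ is the solution space of

$$(\partial-\beta_m)\cdots(\partial-\beta_1)y=0,\qquad \beta_k=g_k'/g_k-g_{k-1}'/g_{k-1}.$$

Choose the $\eta_n$ for these Wronskians. By (7), the functions $\beta_k(\eta_n+\cdot)$ converge to purely imaginary constants.

The hypothesis at $\eta=-\eta_n$ gives $P_n,Q_n\in V(\eta_n+\cdot)$, not both zero, with $cQ_n=P_n$. Normalize their joint initial data at zero, and pass to a subsequence along which these data converge. By continuous dependence for linear differential equations, $(P_n,Q_n)$ converges locally uniformly to a nonzero pair $(P,Q)$ of solutions of the limiting equation.

That equation has constant coefficients and purely imaginary characteristic roots, so $P,Q\in\mathcal X$. Finally $cQ=P$, which also forces $Q\ne0$. ∎

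## C Several linear forms

**Lemma 11.** *Let $\ell_0,\dots,\ell_k$ be nonzero, pairwise non-proportional linear forms on $\mathbb C^2$ with real coefficients. Let $\mathcal E_k$ be the field generated over $\mathbb C$ by all $g(\ell_j)$ with $g\in\mathcal P$ and $1\le j\le k$. If $c$ is meromorphic and $c(\ell_0)\in\mathcal E_k$, then $c\in\operatorname{Frac}\mathcal X$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Restricting to a generic complex line with real direction shows that $c=A/B$ with $A,B\in\mathcal P$.

Write $c_\eta=c(\cdot+\eta)$. The function $c(\ell_0)$ lies in an extension of $\mathcal E_{k-1}$ generated by finitely many functions of $\ell_k$. Translations along $\ker\ell_k$ fix these generators and preserve $\mathcal E_{k-1}$. Hence all the $c_\eta(\ell_0)$ lie in that extension.

Intermediate fields of a finitely generated field extension are finitely generated. So there are $\eta_1,\dots,\eta_N$ such that every $c_\eta(\ell_0)$ is a rational function of the $c_{\eta_j}(\ell_0)$ over $\mathcal E_{k-1}$.

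Clear denominators, and expand the coefficients in a basis of $\mathcal E_{k-1}$ over its subfield of functions of $\ell_0$. By (Constants), the identity holds separately for each basis element. By induction, that subfield consists of elements of $\operatorname{Frac}\mathcal X$. Therefore

$$c_\eta\in(\operatorname{Frac}\mathcal X)(c_{\eta_1},\dots,c_{\eta_N})\qquad\text{for all }\eta.$$

On a set of $\eta$ of positive measure, the degrees of these rational expressions are bounded by one number. Take a maximal $\mathcal X$-independent family of monomials in the $c_{\eta_j}$ up to that degree. Multiplying by a common denominator gives $\mathcal X$-independent elements $v_1,\dots,v_m\in\mathcal P$.

On the same set of $\eta$, the $2m$ functions

$$v_j(\zeta)A(\zeta+\eta),\qquad v_j(\zeta)B(\zeta+\eta)$$

are dependent over $\mathcal X$. Lemma 9 gives, for every $\eta$, a nontrivial relation with coefficients in a fixed finite-dimensional space $X$. This relation reads $c_\eta Q=P$ with $P,Q\in V=\sum_jXv_j$. Since the $v_j$ are independent, $P$ and $Q$ are not both zero. Lemma 10 completes the proof. ∎

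## D Proof of Proposition 1

We first show that if $c$ is meromorphic on $\mathbb C^d$ and $c(\xi_B)\in\mathcal E_B$, then $c$ is a ratio of Fourier transforms of finitely supported complex distributions.

Fix a coordinate vector $e$ and restrict to the affine plane

$$\xi_j=\xi_j^0+(\alpha_jx+\beta_jy)\,e,\qquad (x,y)\in\mathbb C^2 .$$

For generic real $\alpha_j,\beta_j$, the forms $\sum_{j\in C}(\alpha_jx+\beta_jy)$ belonging to distinct nonempty sets $C$ are nonzero and pairwise non-proportional. The restriction of any $\hat a$ to a complex line with direction $e$ lies in $\mathcal P$. For generic $\xi^0$, Lemma 11 therefore applies. So $c$ belongs to $\operatorname{Frac}\mathcal X$ in each variable separately, for almost all values of the other variables.

Write $\zeta=(\zeta_1,\zeta')$, and apply Lemma 9 to an entire numerator and denominator of $c$, with parameter $\zeta'$. Let $w_1,\dots,w_q$ be a basis of the resulting space $X$. The functions $w_j(\zeta_1)$ and $w_j(\zeta_1)c(\zeta)$ have zero Wronskian in $\zeta_1$. They are thus dependent over the meromorphic functions of $\zeta'$.

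Take a shortest relation and normalize one coefficient to $1$. Evaluate it at generic points $\zeta_1=t_1,\dots,t_N$ and apply Cramer's rule. This expresses its coefficients rationally in the functions $c(t_k,\zeta')$. The relation can be solved for $c$, because the $w_j$ are independent.

Hence $c$ is rational in the $w_j(\zeta_1)$ and the $c(t_k,\zeta')$. By Fubini's theorem, for generic $t_k$ the latter functions again belong to $\operatorname{Frac}\mathcal X$ in each variable separately. Induction on the number of variables proves the claim.

Now suppose that the $\hat l_j(\xi_B)$ are dependent over $\mathcal E_B$. This field is closed under differentiation. By (Constants), there is a nontrivial relation whose coefficients lie in $\mathcal E_B$ and depend only on $\xi_B$. By the claim, clearing denominators gives $\sum h_j*l_j=0$ with finitely supported complex distributions $h_j$, not all zero. Its real or imaginary part is a nontrivial relation over $H$, contrary to the hypothesis. ∎
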